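# The Optimal Idling Cost in the M/GI/N+GI Queue with Holding Costs Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider when to idle servers in a single-class, first-come, first-served M/GI/N+GI queue so as to minimize long-run average holding, abandonment and utilization costs as $N$ grows large. For non-increasing patience hazard rates, Zhong, Ward and Puha reduce this question to a one-dimensional convex program. We show that, when the service and patience distributions are part of the input, no polynomial-time method can play this role in general unless P = NP. The optimal limiting mean queue length is NP-hard to approximate within any constant factor. With a quadratic utilization cost, it is PSPACE-hard to decide whether the non-idling policy is asymptotically optimal, even if the patience hazard rate is increasing and both hazard rates are uniformly close to one.

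## 1. Introduction

A standard way to control a many-server queue with abandonment is to optimize over the invariant states of its fluid model, and then hold the system near the best one ([2, 9, 19]). Zhong, Ward and Puha [19] take this approach to decide when the servers of a first-come, first-served (FCFS) queue should idle. With abandonment and utilization costs, the optimal limiting cost is the value of a convex program in one variable. However, their extension to holding costs requires a non-increasing patience hazard rate (Assumption 3 in their online appendix). One might hope to remove that assumption by using a richer fluid control problem. The purpose of this paper is to show that no such problem is both accurate and tractable, unless P = NP.

We work with Poisson arrivals, none of which may be rejected, and we treat the two distributions as input. Theorem 1 shows that the optimal limiting mean queue length is NP-hard to approximate within any constant factor. Its instances use a non-monotone patience hazard rate and time scales that are exponentially small in the input length. Theorem 2 concerns nearly exponential distributions, an increasing patience hazard rate and a quadratic utilization cost. There, deciding whether non-idling is asymptotically optimal is PSPACE-hard, and computing the optimal cost to inverse-polynomial accuracy is strongly NP-hard. On the positive side, Proposition 1 shows that the program of [19] stays exact when the patience hazard rate lies below the infimum of the service hazard rate. The instances in Theorem 2 miss this condition by an arbitrarily small margin.

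The closest complexity result that we know is that of Papadimitriou and Tsitsiklis [13], who proved that controlling a closed multiclass network is EXP-complete. Their hardness relies on many classes and stations and on a discrete state. Here there is one class and one station, the order of service is fixed, and hardness persists in the fluid limit. When the order of service can be chosen, Bassamboo and Randhawa [2] obtain a tractable fluid problem for general patience distributions. Our mechanism is oscillation. Liu and Whitt [8] found nearly periodic behavior in non-idling queues with deterministic service, and testing a steady state against oscillations by Fourier analysis is classical in periodic control [3].

**Notation.** For a c.d.f. $G$, let $\bar G=1-G$. For a possibly random function $f$ with deterministic period $T$, let
$$\langle f\rangle=\frac1T\,\mathbb E\int_0^Tf(t)\,dt,\qquad \|f\|=\langle f^2\rangle^{1/2}.$$
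For an integrable kernel $k$, let $(k*f)(t)=\int k(u)f(t-u)\,du$. Densities and survival functions used as kernels vanish on $(-\infty,0)$. The distance from $x$ to the nearest integer is $|x|_{\mathbb Z}$, and we recall that $1-\cos 2\pi x\ge 8|x|_{\mathbb Z}^2$.

## 2. The Model and Admissible Policy Class

**The Model.** There are $N$ servers, and the system starts empty. Customers arrive according to a Poisson process $E^N$ of rate $\lambda N$, with independent service and patience times. Service times have c.d.f. $G^s$, density $g^s$, hazard rate $h^s$ and mean $1/\mu<\infty$. Patience times have c.d.f. $G^r$ and a continuous hazard rate $h^r$ that is bounded above and bounded away from zero. We write $Q^N(t)$ for the number waiting, $B^N(t)$ for the number in service, and $R^N(t)$ for the number of abandonments by time $t$. Bars on these processes denote division by $N$.

**The Admissible Policy Class.** A policy chooses the times at which the head-of-the-line (HL) customer is given to a free server. Service is not preempted. The class $\Pi^N$ consists of all policies that use only the past, the clock and private randomization. We need two standard properties of such policies.

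- Abandonments have intensity $N\rho^N(t)$, defined as the sum of $h^r$ over the current waiting times of the customers in queue.
- The $j$th service time is independent of the first $j$ entry times and the first $j-1$ service times.

The policies in [19] are Markov in a measure-valued state and start services only at arrivals or departures. Our results do not depend on the extra freedom in $\Pi^N$. Let $Y^N$ record the number in system, the ages in service, and the times since arrival of all customers whose patience has not expired. Let $\Pi_0^N$ contain the non-idling policy, and every policy that starts services only at arrivals, one at a time, with a probability that is a continuous function of $Y^N(t-)$ whenever a server is free. All results below hold for any class between $\Pi_0^N$ and $\Pi^N$.

## 3. The Control Problem

Let $c>0$ be the holding cost rate and $a\ge0$ the cost of an abandonment. Let the utilization cost $g_U:[0,1]\to[0,\infty)$ be convex, non-decreasing and Lipschitz. The long-run average cost of $\pi\in\Pi^N$ is
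$$\mathcal H^N(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[a\bar R^N(T)+\int_0^T\big(c\,\bar Q^N(t)+g_U(\bar B^N(t))\big)dt\Big].$$
This is the objective posed in the holding cost extension of [19]. Set
$$V^N=\inf_{\pi\in\Pi^N}\mathcal H^N(\pi),\qquad \underline V=\liminf_{N\to\infty}V^N,\qquad \overline V=\limsup_{N\to\infty}V^N.$$
A sequence of policies $\pi^N$ is *asymptotically optimal* if $\mathcal H^N(\pi^N)-V^N\to0$.

## 4. The Fluid Control Problem

Let $q(x)=\lambda\int_0^x\bar G^r(u)\,du$ and $q_\infty=q(\infty)$. Define the *abandonment curve* $r:[0,q_\infty]\to[0,\lambda]$ by $r(q(x))=\lambda G^r(x)$. It gives the fluid abandonment rate as a function of the queue length, and $r'(q(x))=h^r(x)$.

Conversely, take any $C^1$ function $r$ that rises from $r(0)=0$ to $\lambda$ on a compact interval, with $r'>0$. Solving $q'=\lambda-r(q)$ with $q(0)=0$ gives a patience distribution that satisfies our assumptions and has abandonment curve $r$.

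The fluid control problem of [19] is
$$v=\min_{0\le b\le\min\{1,\lambda/\mu\}}\ c\,r^{-1}(\lambda-b\mu)+a(\lambda-b\mu)+g_U(b).\tag{1}$$

**Proposition 1.** *Suppose that $h^r$ is non-increasing, or that $\sup h^r\le\inf h^s$. Then $V^N\to v$.*

The first case is the conclusion of [19], obtained here without admission control. The second allows the patience hazard rate to increase. The comparison of abandonment and service rates also appears in the discussion of work conservation for Markovian queues in [1]. The proof is in the Appendix.

## 5. Hardness of Asymptotically Optimal Idling

An *instance* lists $\lambda$, $a$, $c$, a polynomial $g_U$ of degree at most two, a piecewise quadratic $r$, and either a piecewise constant $g^s$ or a piecewise linear $h^s$. All coefficients and breakpoints are rational and written in binary, unless stated otherwise. The limit in $N$ is taken with the instance fixed.

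**Theorem 1 (Inapproximability).** *Fix $\delta\in(0,1/2)$. Consider instances with $c=1$, $a=0$, $g_U=0$, $2<\lambda<2+\delta$, and a piecewise constant service density on $[0,2]$ with mean one. It is NP-hard to distinguish*
$$\underline V\ge(1-\delta)v\qquad\text{from}\qquad\overline V\le\delta v.$$
*Unless P = NP, no polynomial-time algorithm approximates $\underline V$, or $\overline V$, within a constant factor. The same conclusions hold for instances with $a>0$ and a strictly increasing linear $g_U$.*

**Theorem 2 (Testing the Non-Idling Policy).** *Fix $\delta>0$. Consider instances in which $\lambda=2$, $a=c=1$, $g_U$ is a strictly increasing convex quadratic, $h^r$ is increasing, and $h^r$ and $h^s$ take values in $[1-\delta,1+\delta]$. The following hold even if $b=1$ is the unique solution of (1) and the cost of the non-idling policy converges to $v$.*

*(i) It is PSPACE-hard to decide whether the non-idling policy is asymptotically optimal.*

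*(ii) Given a rational $\epsilon>0$, it is NP-hard to distinguish $\underline V\ge v$ from $\overline V\le v-\epsilon$, even if all numerators and denominators in the input are written in unary.*

The idea behind Theorem 1 is as follows. Suppose that service times are usually close to multiples of a short period. Then a burst of service starts is followed by a burst of completions at the same phase. The controller can let the queue build briefly in each period, shed the excess demand through abandonment, and keep the queue nearly empty the rest of the time. Whether such a period exists is a lattice problem.

For Theorem 2, we choose the costs so that, to leading order, the gain from idling is a quadratic form in the number of idle servers. That number is non-negative, so testing optimality amounts to testing copositivity. The savings in these instances are small, in contrast to those in Theorem 1.

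## 6. Preliminary Results

We first connect the stochastic system with a convolution equation, and then construct the kernels used in the two reductions. The lemmas are proved in the Appendix.

**The Fluid Equation.** For a periodic function $Q$ with values in $[0,q_\infty]$, define
$$\mathcal I[Q]=1-\lambda/\mu+Q-g^s*Q+\bar G^s*r(Q).\tag{2}$$
This is the idle fraction in the fluid model of [5, 15, 17, 18] when the queue length is $Q$.

Given a policy, let $\chi^N(t)$ be the waiting time of the HL customer, or zero if the queue is empty. Given a horizon $T$, put $Q=q(\chi^N)$, $B=\bar B^N$ and $I=1-B$ on $[0,T)$, and extend these functions with period $T$. We write $o(1)$ for a term that vanishes, uniformly over policies, when $T\to\infty$ and then $N\to\infty$.

**Lemma 1.** *Under any policy, $\|I-\mathcal I[Q]\|=o(1)$, and the expected average cost over $[0,T]$ is $\langle cQ+ar(Q)+g_U(B)\rangle+o(1)$.*

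**Lemma 2.** *Let $Q$ be a deterministic periodic Lipschitz function with values in $[0,q_\infty]$. Suppose that $0\le r(Q)+\dot Q\le\lambda$ almost everywhere and $\min\mathcal I[Q]>0$. Then there are $\pi^N\in\Pi_0^N$ such that*
$$\limsup_{N\to\infty}\mathcal H^N(\pi^N)\le\big\langle cQ+ar(Q)+g_U(1-\mathcal I[Q])\big\rangle.$$

Taking $Q\equiv r^{-1}(\lambda-b\mu)$ with $b<1$, and using continuity in $b$, shows that $\overline V\le v$ always holds.

**Service Distributions with a Hidden Period.** An instance of $\mathrm{GapSVP}_\Gamma$ is a rational basis of a lattice and a rational $d>0$. It is a YES instance if some nonzero lattice vector has Euclidean length at most $d$. It is a NO instance if all have length greater than $\Gamma d$.

Wan [16] proved that, for every constant $\Gamma>1$, this problem is NP-hard under deterministic polynomial-time many-one reductions. Khot [6] had proved this under randomized reductions, and his result alone gives Theorem 1 under randomized reductions.

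**Lemma 3.** *Fix a rational $\Gamma\ge2$. From an instance of $\mathrm{GapSVP}_\Gamma$ one can compute in polynomial time an integer $P\ge2$, a rational $\gamma\in(0,1]$, and a piecewise constant density $g^s$ on $[0,2]$, symmetric about $1$, with the following properties. Let $S$ have density $g^s$.*

*(i) For a YES instance, $\mathbb E|mS|_{\mathbb Z}^2\le8\gamma/\Gamma^2$ for some integer $1\le m\le P/2$.*

*(ii) For a NO instance, $\mathbb E[1-\cos2\pi\xi S]\ge\gamma\min\{1,\xi^2\}$ for all $\xi\in\mathbb R$.*

The passage from lattices to simultaneous approximation follows ideas of Lagarias [7] and of Paz and Schnorr [14].

**Kernels That Encode a Computation.** Let $F(x,x')$ be a CNF formula in $x,x'\in\{0,1\}^n$ with $m$ nonempty clauses. Say that $F$ *has a cycle* if the directed graph on $\{0,1\}^n$ with arcs $\{(x,x'):F(x,x')\text{ holds}\}$ has one, loops included.

Deciding this is the periodic satisfiability problem, which is PSPACE-hard (Orlin [12]). Indeed, $F$ can describe one step of a polynomial-space machine with a step counter, where the machine and counter are reset only on acceptance. If $x'$ does not occur in $F$, the problem is ordinary satisfiability. Put $\gamma_F=\Lambda^{-2}$, where $\Lambda=2m$ if $x'$ does not occur and $\Lambda=(2^n+1)m$ otherwise.

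**Lemma 4.** *From $F$ one can compute in polynomial time a polynomially bounded integer $L$ and an even function $\Phi:\mathbb Z\to\{-1,0,2-\gamma_F,2\}$, with $\Phi(d)=0$ for $|d|\ge L$ and $\sum_d\Phi(d)\ge0$, such that the following hold.*

*(i) If $F$ has no cycle, then $\sum_{i,j}\Phi(i-j)x_ix_j\ge0$ for every finitely supported sequence $x\ge0$.*

*(ii) If $F$ has a cycle, there is a nonempty periodic set $Z\subset\mathbb Z$, with consecutive gaps at most $L$, such that $\sum_{z'\in Z}\Phi(z-z')=-\gamma_F$ for all $z\in Z$.*

The proof uses the mass-shifting argument of Motzkin and Straus [10], and Sidon sets in the manner of hardness proofs for circulant graphs [4]. For finite matrices, hardness of copositivity is due to Murty and Kabadi [11].

## 7. Proofs of Main Results (Theorems 1 and 2)

### Proof of Theorem 1

Fix a rational $0<\alpha\le\delta/20$ and apply Lemma 3 with $\Gamma=2\alpha^{-3}$. Then $\mu=1$, so $\bar G^s$ is a probability density.

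Let $s(x)$ equal $0$ for $x\le0$, $2x^2$ on $[0,\frac12]$, $1-2(1-x)^2$ on $[\frac12,1]$, and $1$ for $x\ge1$. Thus $s$ is $C^1$, with $|s'|\le2$ and $|s''|\le4$. Define
$$J=\alpha/P,\qquad\kappa=\alpha^2\gamma/20,\qquad\varepsilon=\alpha\kappa J,\qquad\lambda=2+\varepsilon,$$
$$r(x)=s\Big(\frac{x}{\alpha J}\Big)+r_1(x)+\frac{\alpha^2\kappa}{2}\,x,\qquad r_1(x)=\kappa J\,s\Big(\frac{x-J}{\alpha J}\Big).$$
We have $v=r^{-1}(1+\varepsilon)$ and $r(J)<1+\varepsilon<r((1+\alpha)J)$. Hence
$$J<v<(1+\alpha)J.\tag{3}$$

*NO instances.* Fix any policy. Since $I\ge0$ and $s\le1$, Lemma 1 gives
$$\varepsilon\le Q-g^s*Q+\bar G^s*r_1(Q)+\tfrac12\alpha^2\kappa\,\bar G^s*Q+e,\qquad\|e\|=o(1).\tag{4}$$
We multiply (4) by $f=(J-Q)^+$ and average. Let $\hat f_l$ be the Fourier coefficients of $f$. By Parseval's identity and Lemma 3(ii),
$$\mathcal E:=\langle f\,(f-g^s*f)\rangle\ge\gamma\sum_l\min\{1,(l/T)^2\}\,\mathbb E|\hat f_l|^2.$$
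Write $Q=J-f+(Q-J)^+$. Since $f\cdot(Q-J)^+=0$ and $g^s\ge0$,
$$\langle f\,(Q-g^s*Q)\rangle\le-\mathcal E.$$

The density $\bar G^s$ has mean $\mathbb ES^2/2\le1$. Its Fourier transform at frequency $\xi$ therefore differs from $1$ by at most $2\pi\min\{1,|\xi|\}$. Since $f\,r_1(Q)=0$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\langle f\,\bar G^s*r_1(Q)\rangle=\big\langle f\,(\bar G^s*r_1(Q)-r_1(Q))\big\rangle\le\|r_1(Q)\|\sqrt{40\mathcal E/\gamma}\le\mathcal E+\frac{10}{\gamma}\|r_1(Q)\|^2.$$
Also $r_1(Q)^2\le\kappa^2JQ$ and $f\le J$. The terms in $\mathcal E$ cancel, and (4) yields
$$\varepsilon\langle f\rangle\le\Big(\frac{10\kappa^2}{\gamma}+\frac{\alpha^2\kappa}{2}\Big)J\langle Q\rangle+o(1)=\alpha\varepsilon\langle Q\rangle+o(1).$$
Since $J\le Q+f$, we obtain $\langle Q\rangle\ge J/(1+\alpha)-o(1)$. Thus
$$\underline V\ge J/(1+\alpha).\tag{5}$$

*YES instances.* Let $m$ be as in Lemma 3(i). Let $\psi$ have period one, with
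$$\psi(x)=s\Big(\frac{x}{4\alpha}\Big)-s\Big(\frac{x}{4\alpha}-2\Big),\qquad0\le x\le1.$$
Then $0\le\psi\le1$, $\langle\psi\rangle=8\alpha$, $|\psi'|\le1/(2\alpha)$ and $|\psi''|\le1/(4\alpha^2)$. Moreover, $\psi=1$ on a fraction $4\alpha$ of each period. Take
$$Q(t)=J\big(\alpha+2\psi(mt)\big).$$
We have $|\dot Q|\le m/P\le\frac12$ and $1\le r(Q)\le\frac32$. Hence $Q<q_\infty$ and $0\le r(Q)+\dot Q\le\lambda$.

Let $X\in[-\frac12,\frac12]$ be the residue of $mS$ modulo one. It is symmetric about zero, so Taylor's formula gives
$$|Q(t)-g^s*Q(t)|=2J\,|\psi(mt)-\mathbb E\psi(mt-X)|\le\frac{J\,\mathbb EX^2}{4\alpha^2}\le\frac{\alpha^4\gamma J}{2}\le\frac\varepsilon2.$$
Next, $\bar G^s\ge\frac12$ on $[0,1]$, and any interval of length one is a whole number of periods of $Q$. Also $r_1(Q)=\kappa J$ whenever $\psi(mt)=1$. Therefore
$$\bar G^s*r(Q)\ge1+\tfrac12\cdot4\alpha\cdot\kappa J=1+2\varepsilon.$$
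By (2), $\mathcal I[Q]\ge\varepsilon/2$. Lemma 2 now gives
$$\overline V\le\langle Q\rangle=17\alpha J.\tag{6}$$

*Conclusion.* Inequalities (3), (5) and (6) give the stated gap. The number $J$ is known, and the ratio between the bounds in (5) and (6) is unbounded as $\alpha\downarrow0$. So a constant-factor approximation would decide $\mathrm{GapSVP}_\Gamma$ for a suitable constant $\Gamma$.

Finally, take $a=\alpha J/4$ and $g_U(b)=\alpha Jb/4$. This raises $v$ and the cost of each policy by an amount between $0$ and $\alpha J$. The two cases then satisfy $\underline V\ge(1-3\alpha)v$ and $\overline V\le18\alpha v$, which suffices. ∎

### Proof of Theorem 2

Apply Lemma 4 to $F$, and extend $\Phi$ to $\mathbb R$ by linear interpolation. The extension is 3-Lipschitz and is supported in $[-L,L]$. Let $w=\gamma_F/(CL)$, where $C\ge48$ is a sufficiently large integer depending only on $\delta$. Constants in $O(\cdot)$ below are absolute. Define
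$$\phi(t)=w^5\Phi(t/w^5)\,1_{\{t\ge0\}},\qquad h^s=1-\phi,\qquad\eta=w^{15},\qquad r(x)=x+\tfrac12\eta x^2.$$
Then $q_\infty<2$, the hazard rate $h^r$ is increasing, and $h^r$, $h^s$ and $\mu$ all equal $1+O(w^5)$.

Put $q_0=r^{-1}(2-\mu)$ and $\theta=r'(q_0)=\sqrt{1+2\eta(2-\mu)}$. Choose an integer multiple $\beta$ of $w^{43}$ such that
$$0\le\vartheta:=\mu/\theta+\mu-\beta\le w^{42}.$$
This takes polynomial time: $1/\mu$ is a sum of $L$ integrals of exponentials of quadratics bounded by one, plus an exponential tail, and Taylor series evaluate these to the required accuracy. Set
$$g_U(b)=\beta b+\tfrac12\eta\big(1+\tfrac12w^{12}\big)(1-b)^2.$$
Since $\beta=2+O(w)$, this function is strictly increasing on $[0,1]$. Let $v_1$ be the objective in (1) at $b=1$.

*An identity for the cost.* Let $Q$ be any periodic function, possibly random, with values in $[0,q_\infty]$. Write $y=Q-q_0$ and $u=\mathcal I[Q]$. Since $\bar G^s-g^s=\phi\bar G^s$, equation (2) becomes
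$$u=y+(\phi\bar G^s)*y+\eta\,\bar G^s*\big(q_0y+\tfrac12y^2\big).$$
We have $\int|\phi|\le2Lw^{10}\le w^9$. On the support of $\phi$, we have $1-\bar G^s\le2Lw^5\le w^4$. Also $|q_0y+y^2/2|\le2|y|$. Hence
$$u=y+\phi*y+e,\qquad\|e\|=O(w^{13})\|y\|,\qquad\|u-y\|=O(w^9)\|y\|,\tag{7}$$
and the same bounds hold in the supremum norm.

Define $\mathcal Q(u)=2\langle u\,(\phi*u)\rangle$. This is the quadratic form of the even kernel $w^5\Phi(\cdot/w^5)$. By (7),
$$\|y\|^2=\|u\|^2-\mathcal Q(u)+O(w^{13})\|u\|^2.$$
Averaging (2) gives
$$\mu\langle u\rangle=\langle r(Q)\rangle-(2-\mu)=\theta\langle y\rangle+\tfrac12\eta\|y\|^2.$$
We use this to eliminate $\langle y\rangle$ from the cost, and note that $\theta=1+O(w^{15})$. The result is
$$\begin{aligned}
\langle Q+r(Q)+g_U(1-u)\rangle-v_1
&=\vartheta\langle u\rangle+\frac\eta2\Big[\big(1+\tfrac12w^{12}\big)\|u\|^2-\theta^{-1}\|y\|^2\Big]\\
&=\vartheta\langle u\rangle+\frac\eta2\Big[\mathcal Q(u)+\big(\tfrac12w^{12}+O(w^{13})\big)\|u\|^2\Big].
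\end{aligned}\tag{8}$$

*Invariant states and the non-idling policy.* For constant $u\ge0$, we have $\mathcal Q(u)=w^{10}u^2\sum_d\Phi(d)\ge0$. By (8), $b=1$ is the unique solution of (1), so $v=v_1$.

Under the non-idling policy, $I>0$ forces $y=-q_0<0$. Thus $\langle Iy\rangle\le0$, and Lemma 1 and (7) give
$$\|I\|^2+\|y\|^2\le\|I-y\|^2\le O(w^{18})\|y\|^2+o(1).$$
Both $\|I\|$ and $\|y\|$ are therefore $o(1)$. The cost of the non-idling policy converges to $v$.

*Suppose $F$ has no cycle.* For bounded, compactly supported $f\ge0$, put $x_i(\sigma)=\int_{i+\sigma}^{i+\sigma+1}f$. Linear interpolation satisfies
$$\Phi(t-t')=\int_0^1\Phi\big(\lfloor t-\sigma\rfloor-\lfloor t'-\sigma\rfloor\big)\,d\sigma.$$
Hence, by Lemma 4(i),
$$\iint\Phi(t-t')f(t)f(t')\,dt\,dt'=\int_0^1\sum_{i,j}\Phi(i-j)x_i(\sigma)x_j(\sigma)\,d\sigma\ge0.$$
Apply this to a rescaled copy of $I$ restricted to $k$ periods, divide by $k$, and let $k\to\infty$. We get $\mathcal Q(I)\ge0$ under every policy. Lemma 1 and (8) then give $\underline V\ge v$, so the non-idling policy is asymptotically optimal.

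*Suppose $F$ has a cycle.* With $Z$ as in Lemma 4(ii), let $\psi(t)=\sum_{z\in Z}(1-|t-z|/w)^+$. Then $0\le\psi\le1$ and $\|\psi\|^2\ge2w/(3L)\ge w^2$.

If $|t-z|\le w$ for some $z\in Z$, at most $3L$ points of $Z$ contribute to $\Phi*\psi(t)$. The Lipschitz bound on $\Phi$ gives
$$\Phi*\psi(t)\le w(-\gamma_F+18Lw)\le-w^2.$$
Thus $\psi_0(t)=\psi(t/w^5)$ satisfies $\mathcal Q(\psi_0)\le-w^{12}\|\psi\|^2$. Take
$$Q=q_0+y,\qquad y=A(\psi_0+w^5),\qquad A=w^6/2.$$
Then $|\dot Q|\le\frac12$ and $r(Q)=1+O(w)$. By (7), $u\ge A(w^5-O(w^9))>0$. So Lemma 2 applies.

Moreover, $\|u/A-\psi_0\|=O(w^5)$, which is $O(w^4)\|\psi\|$. Since $\int|\phi|\le w^9$,
$$\mathcal Q(u)\le A^2\|\psi\|^2\big(-w^{12}+O(w^{13})\big).$$
The last bracket in (8) is therefore at most $-A^2\|\psi\|^2w^{12}/3\le-w^{26}/12$. Hence
$$\overline V-v\le w^{42}-w^{41}/24\le-w^{42}.$$

*Conclusion.* The non-idling policy is asymptotically optimal exactly when $F$ has no cycle. PSPACE is closed under complement, which proves (i). If $x'$ does not occur in $F$, then $1/w$ is a polynomially bounded integer. All numerators and denominators in the instance are then polynomially bounded, and (ii) follows with $\epsilon=w^{42}$. ∎

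## Appendix. Proofs of Lemmas and of Proposition 1

### Proof of Lemma 1

Write $U\approx U'$ if $\mathbb E(U-U')^2\le C/N$, with $C$ depending only on the model parameters.

Fix $t$. Among the customers who have arrived by $t$, consider those whose patience has not expired. Their times since arrival form a Poisson process with intensity $N\lambda\bar G^r$ on $[0,t]$. Its image under $q$ is a Poisson process $\Xi$ of rate $N$ on $[0,q(t)]$. Under FCFS, the customers in queue correspond exactly to the points of $\Xi$ in $[0,Q(t)]$.

For bounded $f$, Doob's inequality gives
$$\mathbb E\sup_{z\le q(t)}\Big(\frac1N\int_{[0,z]}f\,d\Xi-\int_0^zf\Big)^2\le\frac{4q_\infty\sup|f|^2}{N}.$$
Taking $f=1$ and $f=r'$ yields
$$\bar Q^N(t)\approx Q(t),\qquad\rho^N(t)\approx r(Q(t)).\tag{9}$$
This proves the statement about the cost.

Let $\tau_j$ and $S_j$ be the $j$th entry time and service time. The variables
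$$1_{\{\tau_j\le t\}}\big(1_{\{S_j>t-\tau_j\}}-\bar G^s(t-\tau_j)\big)$$
are orthogonal, and their second moments sum to at most $\mathbb EB^N(t)\le N$. The number of entries by time $t$ is $E^N(t)-R^N(t)-Q^N(t)$, so
$$B(t)\approx\int_{[0,t]}\bar G^s(t-u)\,d(\bar E^N-\bar R^N-\bar Q^N)(u).$$
Replacing $d\bar E^N$ by $\lambda\,du$ and $d\bar R^N$ by $\rho^N(u)\,du$ introduces martingale integrals with second moments $O(1/N)$, because $\bar G^s$ is bounded and integrable. Integrate the $\bar Q^N$ term by parts, and use (9) with Minkowski's inequality. This gives
$$B(t)\approx\int_0^t\bar G^s(t-u)\big(\lambda-r(Q(u))\big)du-Q(t)+\int_0^tg^s(t-u)Q(u)\,du.$$
For $t<T$, the right side differs from $1-\mathcal I[Q](t)$ by at most $\lambda\int_t^\infty\bar G^s+q_\infty\bar G^s(t)$. This bound tends to zero as $t\to\infty$, and the claim follows by averaging over $[0,T]$. ∎

### Proof of Lemma 2

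*A policy with a clock.* Let $k=\lambda-r(Q)-\dot Q$, which takes values in $[0,\lambda]$. Integration by parts gives $\bar G^s*k=1-\mathcal I[Q]$. Mark an arrival at time $t$ with probability $k(t)/\lambda$. At each marked arrival, start the HL customer if a server is free. The queue is nonempty at that moment, since it includes the new arrival.

The busy servers form a loss system fed by the marked arrivals. It is dominated by the corresponding infinite-server queue $B^N_\infty$. The variable $B^N_\infty(t)$ is Poisson with mean
$$N\int_0^t\bar G^s(t-u)k(u)\,du\le N(1-\min\mathcal I[Q]).$$
By Chebyshev's inequality, $\sup_t\mathbb P(B^N(t)=N)=O(1/N)$. Hence $\mathbb E[B^N_\infty(t)-B^N(t)]=O(1)$ uniformly in $t$, and
$$\limsup_{t\to\infty}\mathbb E\big|\bar B^N(t)-1+\mathcal I[Q](t)\big|=O(N^{-1/2}).$$

The process $D=\bar Q^N-Q$ has uniformly bounded second moment and jumps of size $1/N$. Its drift is $r(Q)-\rho^N+k\,1_{\{B^N=N\}}$. Using (9) and $r'\ge\inf h^r>0$, we obtain
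$$\frac{d}{dt}\mathbb ED^2\le-2(\inf h^r)\,\mathbb ED^2+O(N^{-1/2}).$$
Thus $\limsup_t\mathbb ED(t)^2=O(N^{-1/2})$. Together with (9), these estimates show that the cost of the policy converges to the stated value. They hold uniformly over time shifts of $Q$.

*Removing the clock.* Fix $N$. Let each customer also stay in an auxiliary infinite-server queue for the sum of its patience and service times. Whenever that queue is empty, $Y^N$ is the empty state under every policy. Its emptying times divide time into i.i.d. cycles. The length of a cycle, its number of arrivals and their total patience have finite means. A linear combination of these three quantities bounds the cost of the cycle under every policy.

It follows that the clocked policy, with a uniformly random phase, has a stationary version. Let $\sigma$ be the law of the state seen by an arrival in that version. Let $\varphi(y)$ be the conditional probability of a mark given that the state is $y$.

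The law of the state seen by the next arrival depends only on the present state and mark. So $\sigma$ is also stationary for the policy that marks with probability $\varphi(Y^N(t-))$. By regeneration, that policy has no other stationary law. Since Poisson arrivals see time averages, it has the same cost as the stationary clocked policy.

Choose continuous functions $\varphi_n$ with values in $[0,1]$ that converge to $\varphi$ in $L^1(\sigma)$. Couple the policies for $\varphi_n$ and $\varphi$ through common uniform variables. The probability that they disagree during a cycle is at most $\|\varphi_n-\varphi\|_{L^1(\sigma)}$ times the mean number of arrivals per cycle. Dominated convergence and the renewal reward theorem show that their costs converge. Take $n$ large enough that the difference is below $1/N$. ∎

### Proof of Lemma 3

By appending long vectors orthogonal to the lattice, we may assume that it has full rank $n\ge2$. Rescale the lattice and $d$ so that the inverse of the basis matrix is integral, and put that inverse in Hermite normal form. The lattice is then $A^{-1}\mathbb Z^n$, with $A$ a lower triangular integer matrix.

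Let $\Sigma$ have ones on the superdiagonal and zeros elsewhere. Choose an integer $M\ge\max\{3\|A^{-1}\|_{\rm op},3n\Gamma d\}$ of polynomial bit length, and set
$$\mathcal L=(MA+\Sigma)^{-1}\mathbb Z^n,\qquad\ell=\frac{3\Gamma d}{4M}\le\frac1{4n},\qquad\gamma=\frac{\ell^2}{n}.$$
We have $(MA+\Sigma)^{-1}=(\mathrm{Id}+A^{-1}\Sigma/M)^{-1}A^{-1}/M$, and the first factor changes lengths by a factor in $[\frac34,\frac32]$. So the shortest nonzero vector of $\mathcal L$ has length at most $2\ell/\Gamma$ in the YES case, and more than $\ell$ in the NO case.

Define $u\in\mathbb Z^n$ recursively by setting $u_1=1$ and requiring the first $n-1$ coordinates of $(MA+\Sigma)u$ to vanish. The last coordinate is then $\pm P$ for an integer $P\ge1$. For $x\in\mathcal L$, the first $n-1$ rows show inductively that $x-x_1u\in\mathbb Z^n$. The last row then shows that $Px_1\in\mathbb Z$. Therefore
$$\mathcal L=\mathbb Z^n+\mathbb Z\,u/P.$$
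The nonzero vector $(MA+\Sigma)^{-1}e_1\in\mathcal L$ has length at most $\frac12$, so $P\ge2$. Choose $t\equiv u/P$ modulo $\mathbb Z^n$, with $|t_i|\le\frac12$ and $t_1=1/P$.

Let $S=1+\zeta+W$, with $\zeta$ and $W$ independent. Here $\zeta=0$ with probability $\frac12$, and otherwise $\zeta=\pm t_i$ with a uniform index and sign. The variable $W$ is uniform on $[-1/(nP),1/(nP)]$. The density of $S$ has the required form.

(i) A shortest vector has length less than one, so it is not in $\mathbb Z^n$. Up to sign, it is congruent to $mt$ for some $1\le m\le P/2$. Thus $\sum_i|mt_i|_{\mathbb Z}^2\le4\ell^2/\Gamma^2$. In particular, $m/P\le2\ell/\Gamma$. Hence
$$\mathbb E|mS|_{\mathbb Z}^2\le2\,\mathbb E|m\zeta|_{\mathbb Z}^2+2m^2\,\mathbb EW^2\le\frac{4\ell^2}{\Gamma^2}\Big(\frac1n+\frac2{3n^2}\Big)\le\frac{8\gamma}{\Gamma^2}.$$

(ii) Let $D=\mathbb E[1-\cos2\pi\xi S]$. Then $D=1-c_1c_2\cos2\pi\xi$, where
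$$c_1=\mathbb E\cos2\pi\xi\zeta\in[0,1],\qquad c_2=\frac{\sin x}{x},\qquad x=\frac{2\pi|\xi|}{nP}.$$
If $|\xi|\ge P/2$, then
$$D\ge1-|c_2|\ge\tfrac17\min\{1,x^2\}\ge\frac1{7n^2}\ge\gamma.$$
If $|\xi|<P/2$, then $c_2\in[0,1]$, and so
$$D\ge\min\{1,1-\cos2\pi\xi\}\ge4|\xi|_{\mathbb Z}^2,\qquad D\ge1-c_1\ge\frac4n\sum_i|\xi t_i|_{\mathbb Z}^2.$$
Let $m$ be an integer nearest to $\xi$. If $m=0$, the first bound suffices. Otherwise $0<|m|<P$, so $mt\notin\mathbb Z^n$, and
$$\ell<\Big(\sum_i|mt_i|_{\mathbb Z}^2\Big)^{1/2}\le\Big(\sum_i|\xi t_i|_{\mathbb Z}^2\Big)^{1/2}+\frac{\sqrt n}{2}|\xi|_{\mathbb Z}\le\frac34\sqrt{nD}.$$
This gives $D\ge\gamma$. ∎

### Proof of Lemma 4

*Words.* List the clauses of $F(x^i,x^{i+1})$, $i\in\mathbb Z$, consecutively as $(C_l)_{l\in\mathbb Z}$. Clauses at distance $2m$ or more share no variable. A *letter* consists of a layer $l\in\mathbb Z/4m\mathbb Z$ and a choice of literal in $C_l$.

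For $1\le j\le3m$, call a pair of letters $(\sigma,\tau)$ *$j$-compatible* if their layers are $l$ and $l+j$, and the chosen literals of $C_l$ and $C_{l+j}$ are not complementary. A word is *legal* if every two of its letters at distance $j\le3m$ are $j$-compatible.

A legal word shows that the corresponding consecutive clauses can be satisfied together. If $F$ has a cycle, there is a periodic legal word indexed by $\mathbb Z$. If it has none, every legal word has length less than $\Lambda$. Indeed, $\Lambda$ consecutive clauses contain $2^n$ consecutive copies of $F$, or at least one copy in the case where $x'$ does not occur.

*The kernel.* Number the letters $1,\dots,p$, and put
$$t(\sigma)=\sigma+H\sigma^2+H^2\sigma^3,\qquad H=3p^2+1.$$
A sum of three such numbers determines the first three power sums of the letters, and hence their multiset. We use two consequences.

- (a) If $t(\tau)+t(\tau')-t(\sigma)-t(\sigma')$ is a difference of two values of $t$, then $\{\tau,\tau'\}$ meets $\{\sigma,\sigma'\}$.
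- (b) A nonzero difference $t(\tau)-t(\sigma)$ determines $(\sigma,\tau)$.

Let $K=\max t$, $M=16mK$ and $L=3mM+M/2$. For $1\le j\le3m$, define
$$\mathcal D_j=\{jM+t(\tau)-t(\sigma):(\sigma,\tau)\text{ is }j\text{-compatible}\}.$$
Call $d\in\{1,\dots,L-1\}$ *forbidden* if it lies in no $\mathcal D_j$. Set $\Phi(0)=2-\gamma_F$. For $d\ge1$, set $\Phi(\pm d)=-1$ if $d\in\mathcal D_1$, $\Phi(\pm d)=2$ if $d$ is forbidden, and $\Phi(\pm d)=0$ otherwise.

Every positive $d<M-K$ is forbidden, while $|\mathcal D_1|\le2K+1$. So $\sum_d\Phi(d)\ge0$.

*Part (ii).* For a periodic legal word $(\sigma_i)$, take $Z=\{iM+t(\sigma_i):i\in\mathbb Z\}$. No difference of two points is forbidden, and each point has exactly two others at a distance in $\mathcal D_1$. The sum in (ii) is $(2-\gamma_F)-2$.

*Part (i).* Suppose that two points $i,j$ in the support of $x$ are at a forbidden distance. The quadratic form is concave along the direction $e_i-e_j$, because $2\Phi(0)-4<0$. We can therefore move all the mass of one point to the other without increasing the form. Repeating this, we may assume that the support has no forbidden distance.

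Join two support points if their distance is in $\mathcal D_1$. Distinct points are at least $M-K>2K$ apart, so each has at most one neighbor on each side. Every component is thus a path $z_0<z_1<\dots<z_k$. We claim that it has fewer than $\Lambda$ vertices. This is clear for $k=0$, so let $k\ge1$.

For $j\le3m$, the distance $z_{i+j}-z_i$ is within $jK$ of $jM$ and is not forbidden. Hence it lies in $\mathcal D_j$. Write
$$z_i-z_{i-1}=M+t(\tau_i)-t(\sigma_i),$$
with $(\sigma_i,\tau_i)$ 1-compatible. Applying (a) to two consecutive gaps shows that either $\tau_i=\sigma_{i+1}$ or $\sigma_i=\tau_{i+1}$. Call the junction *forward* in the first case and *backward* in the second.

Two consecutive junctions have the same type. To see this, label the three gaps involved $1,2,3$, and let $l$ be the layer of $\sigma_1$.

- If a forward junction is followed by a backward one, the gaps sum to $3M+t(\tau_2)+t(\tau_3)-t(\sigma_1)-t(\sigma_3)$. These four letters lie in layers $l+2,\ l+1,\ l,\ l$, which contradicts (a).
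- If a backward junction is followed by a forward one, the sum is $3M+t(\tau_1)+t(\tau_3)-t(\sigma_2)-t(\sigma_3)$. The layers are $l+1,\ l+1,\ l-1,\ l$, which again contradicts (a).

Reading the gaps in reverse order if necessary, we may assume that all junctions are forward. Consider the word $\omega_0\omega_1\cdots\omega_k=\sigma_1\tau_1\cdots\tau_k$. For $j\le3m$, the sum of $j$ consecutive gaps is $jM+t(\omega_{i+j})-t(\omega_i)$, and it lies in $\mathcal D_j$. The two letters are in different layers, so (b) shows that they are $j$-compatible. The word is legal, and hence $k+1<\Lambda$, as claimed.

The adjacency matrix of a path with fewer than $\Lambda$ vertices has largest eigenvalue at most $2\cos(\pi/\Lambda)\le2-\gamma_F$. On our support, the form is $(2-\gamma_F)\sum_ix_i^2$ minus the adjacency form. It is therefore non-negative. ∎

### Proof of Proposition 1

We have already seen that $\overline V\le v$. Fix a policy and let $b(x)=(\lambda-r(x))/\mu$. Averaging in Lemma 1 gives $\langle B\rangle=\langle b(Q)\rangle+o(1)$.

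If $h^r$ is non-increasing, then $r^{-1}$ is convex. Jensen's inequality for $r^{-1}$ and $g_U$ bounds the cost below by $v-o(1)$.

Suppose instead that $\theta:=\sup h^r\le\inf h^s$. The kernel $p=g^s-\theta\bar G^s$ is non-negative and has mass $1-\theta/\mu$. The function $\psi(x)=\theta x-r(x)$ is non-decreasing. By (2),
$$1-\mathcal I[Q]-b(Q)=\big(p*Q-(1-\theta/\mu)Q\big)+\big(\bar G^s*\psi(Q)-\psi(Q)/\mu\big).\tag{10}$$

Extend $g_U$ linearly beyond $1$, with a slope so large that it remains convex and the minimum in (1) is unchanged when $b$ ranges over $[0,\lambda/\mu]$. This is possible because $r^{-1}$ is Lipschitz. Let $f(x)$ be the right derivative of $g_U$ at $b(x)$. Then $f$ is bounded and non-increasing.

Every time shift of $Q$ has the same distribution under $\langle\cdot\rangle$. By the rearrangement inequality, the product of $f(Q)$ with each of the two terms on the right of (10) has non-negative average. Convexity and Lemma 1 now give
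$$\langle g_U(B)\rangle\ge\langle g_U(b(Q))\rangle+\langle f(Q)(B-b(Q))\rangle\ge\langle g_U(b(Q))\rangle-o(1).$$
Since $cQ+ar(Q)+g_U(b(Q))\ge v$ pointwise, we conclude that $\underline V\ge v$. ∎
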